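# Local Strategy-proofness and Cyclic Median Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic social choice functions (scfs) on a common domain of strict preferences that is *connected with distinct neighbours*. Panda, Pramanik and Saxena show that, on a minimally rich domain of this kind, unanimity and local strategy-proofness imply dictatorship provided they imply tops-onlyness. They conjecture that the proviso is redundant. We drop both the proviso and minimal richness, and determine all unanimous and locally strategy-proof scfs on every connected with distinct neighbours domain, for any number of voters. The answer depends on an integer $k\ge 1$, the *winding number* of the domain. For $k=1$ the scfs are the dictatorships. For $k\ge2$ they form an explicit family of *cyclic median rules*. In both cases the outcome is some voter's top alternative, at most $k$ voters can affect it, and an anonymous scf of this kind exists exactly when the number of voters divides $k$. Every $k$ occurs, so the conjecture is false.

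## 1 Introduction

When preferences over three or more alternatives are unrestricted, a unanimous and strategy-proof scf is dictatorial (Gibbard (1973), Satterthwaite (1975)). Local strategy-proofness asks for less. It only rules out gains from swapping two consecutively ranked alternatives. The two requirements agree on many familiar domains (Carroll (2012), Sato (2013)). Where they differ, one would like to know which new rules become available, and how widely these rules can spread power among the voters.

We answer both questions for domains that are connected with distinct neighbours. In such a domain any two preferences are linked by swaps, and from each preference one can move, by swaps that keep its top until the last step, to at least two other tops. Our results are the following.

1. **A complete characterization.** On every connected with distinct neighbours domain, and for every $n\ge2$, we describe all unanimous and locally strategy-proof scfs (Theorem 2, the main result). If the winding number $k$ of the domain is one, they are the dictatorships. Otherwise they correspond bijectively to certain monotone functions on $\mathbb Z^n$, each of which divides $k$ indivisible units of weight among the voters.

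2. **A sharp bound on the number of voters who matter.** On these domains the largest possible number of influential voters is $\min\{n,k\}$, and anonymity is attainable exactly when $n$ divides $k$ (Corollary 1). On every other domain with at least two possible tops, the number of influential voters is unbounded as $n$ grows (Theorem 1).

3. **Wider notions of localness.** For a connected with distinct neighbours domain and any network of feasible misreports that includes the adjacent ones, we give a necessary and sufficient condition for dictatorship. One suitably chosen extra misreport always forces it (Theorem 3).

Informally, a domain winds $k$ times if its tops follow a fixed cyclic sequence, and a voter must go round this sequence $k$ times before she can return to her original preference. Her report then reveals both her top and her current lap. A cyclic median rule uses the laps to decide whose top is chosen.

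Our starting point, and the closest earlier work, is Panda, Pramanik and Saxena (2025), henceforth PPS. They introduce the connected with distinct neighbours property and prove that, for minimally rich domains, it is necessary for dictatorship under unanimity and local strategy-proofness. Their Theorem 2 proves sufficiency on *L-tops-only* domains, where these two axioms are assumed to imply tops-onlyness. This extends a result of Hong and Kim (2023) for sparsely connected domains without restoration. PPS conjecture that every minimally rich, connected with distinct neighbours domain is L-tops-only. We show that this is true for up to four alternatives and false for five. Their sufficiency theorem follows from our characterization, which also covers all the connected with distinct neighbours domains that their hypothesis excludes.

The proof borrows a classical idea from topological social choice: an aggregation rule induces commuting homomorphisms of fundamental groups, one for each voter (Eckmann (1954), Chichilnisky (1980), Weinberger (2004)). This idea constrains a rule only up to deformation. Most of our work lies in using incentives to recover the outcome at every profile.

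Section 2 sets out the model and Section 3 states the main results. Section 4 treats networks of misreports. Section 5 compares our results with the literature, and Section 6 concludes. The proofs are in the Appendix.

## 2 The Framework

There is a finite set $A$ of $m\ge3$ alternatives and a set $N=\{1,\dots,n\}$ of $n\ge2$ voters. A preference $R$ is a strict linear order on $A$, and $r_1(R)$ is its top. All voters have the same *domain* $\mathbb D$ of preferences. We write $R,Q$ for single preferences and $P=(P_1,\dots,P_n)$ for profiles. We assume throughout that at least two alternatives occur as tops in $\mathbb D$. The domain is *minimally rich* if all alternatives do. We do not assume this.

Two preferences are *adjacent*, written $R\sim R'$, if they differ by a swap of two consecutively ranked alternatives. This makes $\mathbb D$ a graph.

**Definition 1.** An *scf* is a map $f:\mathbb D^n\to A$. It is

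- *unanimous* if $f(P)=a$ whenever all voters have top $a$;
- *locally strategy-proof* if there are no $i$, $P$ and $P_i'\sim P_i$ in $\mathbb D$ with $f(P_i',P_{-i})\,P_i\,f(P)$;
- *dictatorial* if some voter $i$ satisfies $f(P)=r_1(P_i)$ for all $P$;
- *anonymous* if permuting the reports never changes the outcome;
- *tops-only* if $f(P)$ depends only on $(r_1(P_1),\dots,r_1(P_n))$.

Voter $i$ is *influential* if $f(P)\neq f(P_i',P_{-i})$ for some $P$ and $P_i'$.

Suppose $f$ is locally strategy-proof and a move from $P_i$ to an adjacent $P_i'$ changes the outcome from $c$ to $d$. Then $c\,P_i\,d$ and $d\,P_i'\,c$. So $f$ has the following property, which is the deterministic form of pairwise responsiveness in Gibbard (1977).

**Definition 2.** An scf has the *swap property* if, whenever one voter's move to an adjacent preference changes the outcome, the two outcomes are the two swapped alternatives.

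Delete from the graph $\mathbb D$ every edge along which the top changes. The components that remain are the *top-connected closures*, or simply *closures*. A *neighbour* of a closure is a preference in $\mathbb D$ that lies outside it and is adjacent to one of its members. The top of a neighbour differs from that of the closure.

**Definition 3 (PPS).** A domain is *connected with distinct neighbours* (CDN) if it is connected and every closure has two neighbours with different tops.

## 3 Results

### 3.1 A Necessary Condition

PPS show that failure of the CDN property permits a non-dictatorial scf. A modification of their constructions gives influence to almost everyone.

**Theorem 1.** *If $\mathbb D$ is not CDN, then for every $n\ge3$ there is a unanimous and locally strategy-proof scf with at least $n-2$ influential voters.*

The CDN property is thus necessary for a bound on the number of influential voters that is independent of $n$. We shall see that it is also sufficient.

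### 3.2 The Winding Number

A *circuit* is a periodic sequence $u:\mathbb Z\to A$ in which any three consecutive terms are distinct. We write $\ell\ge3$ for its least period. An alternative may appear more than once in a period.

**Definition 4.** For $k\geq 1$, a *$k$-fold winding* of $\mathbb D$ around a circuit $u$ is a map $\theta:\mathbb D\to\mathbb Z/k\ell\mathbb Z$ such that

1. $r_1(R)=u(\theta(R))$ for all $R\in\mathbb D$, and
2. $\theta(R')-\theta(R)\in\{-1,0,1\}$ whenever $R\sim R'$.

We call $\theta(R)$ the *position* of $R$. Positions are constant on closures. In a CDN domain, a closure at position $z$ has neighbours at both $z-1$ and $z+1$. Hence $\theta$ is onto, and

$$k\ell\le\text{the number of closures of }\mathbb D.\tag{1}$$

**Definition 5.** The *winding number* $w(\mathbb D)$ of a CDN domain is the largest $k$ for which it has a $k$-fold winding around some circuit. If it has no winding, we set $w(\mathbb D)=1$.

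**Remark 1.** Let $\mathbb D$ be CDN. Under a $k$-fold winding, each top occurs in at least $k$ closures. So $w(\mathbb D)=1$ if some top occurs in only one closure.

We also have $w(\mathbb D)=1$ whenever $m\le4$. Indeed, if $k\ge2$, the distinct positions $0$ and $\ell$ each contain a preference that ranks $u(0)$ first and $u(1)$ second. For $m\le4$ these two preferences are equal or adjacent, and so lie in one closure, a contradiction.

**Example 1.** Let $A=\mathbb Z/5\mathbb Z$. Write $R+z$ for the preference obtained by adding $z$ to every entry of $R$. Let $\mathbb D$ consist of the forty preferences $R^j+z$, where $R^1,\dots,R^8$ are the columns of Table 1.

| $R^1$ | $R^2$ | $R^3$ | $R^4$ | $R^5$ | $R^6$ | $R^7$ | $R^8$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
|0|0|0|0|0|0|0|0|
|4|1|4|3|3|1|1|1|
|1|4|3|4|1|3|3|2|
|2|2|1|1|4|4|2|3|
|3|3|2|2|2|2|4|4|

*Table 1: The preferences with top 0 in a domain that winds twice*

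The only adjacencies within the table are $R^1\sim R^2$ and $R^3\sim R^4\sim\dots\sim R^8$. Up to translation, the only adjacencies that change the top are $R^2\sim R^3+1$ and $R^8\sim R^1+1$. To check the latter, swap the first two entries of $R^4,\dots,R^7$ and translate the top back to $0$. This gives $02134$, $02314$, $04231$ and $04213$, none of which is in the table.

The domain is therefore a single cycle through ten closures $C_z$, $z\in\mathbb Z/10\mathbb Z$. Here $C_z=\{R^1,R^2\}+z$ for even $z$, and $C_z=\{R^3,\dots,R^8\}+z$ for odd $z$. It is minimally rich and CDN. Setting $\theta=z$ on $C_z$ gives a $2$-fold winding around $u(z)=z\bmod5$. Any circuit around which $\mathbb D$ winds contains all five alternatives, so (1) gives $w(\mathbb D)=2$.

For two voters, define

$$f(P_1,P_2)=\begin{cases}r_1(P_1)&\text{if }\theta(P_2)-\theta(P_1)\in\{0,1,2,3,4\},\\ r_1(P_2)&\text{otherwise.}\end{cases}$$

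The tops agree when the difference of positions is $0$ or $5$, so $f$ is unanimous and anonymous. A voter who does not obtain her top is between one and four positions ahead of the other voter. After an adjacent misreport she is between zero and five positions ahead, and the outcome is unchanged. Thus $f$ is locally strategy-proof. It is not tops-only, since positions $(0,1)$ and $(0,6)$ give different outcomes. This refutes the conjecture of PPS. $\blacksquare$

Winding numbers can be much larger than the number of alternatives.

**Proposition 1.** *For all integers $s\ge2$ and $1\le k\le s!/2$, there is a minimally rich CDN domain on $2s+6$ alternatives with winding number $k$.*

### 3.3 A Complete Characterization

Let $e_i$ be the $i$th unit vector of $\mathbb Z^n$. Let $\mathbf 1_S$ be the indicator vector of $S\subseteq N$, and let $\mathbf 1=\mathbf 1_N$. Floors of vectors are taken coordinatewise.

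**Definition 6.** A *counter of order $k$* is a nondecreasing function $h:\mathbb Z^n\to\mathbb Z$ such that, for some integers $p_1,\dots,p_n$ and all $q$ and $i$,

$$h(0)=0,\qquad h(q+\mathbf 1)=h(q)+1,\qquad h(q+ke_i)=h(q)+p_i .$$

The *weights* $p_i$ are nonnegative and sum to $k$. Every such vector of integers occurs, for instance for

$$h(q)=\Big\lfloor \frac{p_1q_1+\dots+p_nq_n}{k}\Big\rfloor.\tag{2}$$

**Definition 7.** Fix a $k$-fold winding $\theta$ around $u$ and a counter $h$ of order $k$. For $x\in\mathbb Z^n$, let

$$M_h(x)=\max\Big\{z\in\mathbb Z:\ h\Big(\Big\lfloor\frac{x-z\mathbf 1}{\ell}\Big\rfloor\Big)\ge0\Big\}.$$

The *cyclic median rule* $f_h$ is given by $f_h(P)=u(M_h(x))$, where $x_i$ is any integer representing $\theta(P_i)$.

The maximum exists and lies between $\min_ix_i$ and $\max_ix_i$. Lemma 1 shows that the choice of representatives does not matter.

The construction resembles the generalized medians of Moulin (1980), which choose the largest $z$ such that the voters at or beyond $z$ form a winning coalition. Here the test uses the number of full laps by which each voter is ahead of $z$. The counter $h(q)=q_i$ gives the dictatorship of voter $i$. The counter $\lfloor(q_1+q_2)/2\rfloor$ gives the scf in Example 1.

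**Theorem 2.** *Let $\mathbb D$ be CDN, let $k=w(\mathbb D)$, and let $n\ge2$.*

1. *If $k=1$, the unanimous and locally strategy-proof scfs are exactly the dictatorships.*
2. *If $k\ge2$, fix any $k$-fold winding. Then $h\mapsto f_h$ is a bijection from the counters of order $k$ onto the unanimous and locally strategy-proof scfs.*

*Both statements remain true when local strategy-proofness is replaced by the swap property.*

The proof is in the Appendix and has three parts. We first unfold the domain and the set of alternatives into trees. There, if a coalition with a common top moves forward and the outcome falls behind it, the outcome never catches up (Lemma 4). Next, we show that a domain without a winding admits only dictatorships (Lemmas 5 and 6). Finally, on a domain with a winding, we read off a counter from the profiles at which all tops agree. Lemma 4 then determines the outcome at all other profiles, by induction (Lemma 7).

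**Corollary 1.** *Let $\mathbb D$ be CDN, let $k=w(\mathbb D)$, and let $\mathcal F$ be the set of unanimous and locally strategy-proof scfs for $n\ge2$ voters.*

1. *Every $f\in\mathcal F$ always selects some voter's top, and depends only on the closures that contain the reports.*
2. *The largest number of influential voters in a member of $\mathcal F$ is $\min\{n,k\}$.*
3. *$\mathcal F$ contains an anonymous scf if and only if $n$ divides $k$.*
4. *The following are equivalent: all members of $\mathcal F$ are dictatorial; all are tops-only; $k=1$.*
5. *If $n=2$, then $|\mathcal F|=2^k$.*

Together with Theorem 1, this identifies exactly what the CDN property characterizes.

**Remark 2.** A domain with at least two tops is CDN if and only if the number of influential voters in its unanimous and locally strategy-proof scfs is bounded independently of $n$.

## 4 Extending the Results Beyond Adjacent Misreports

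Kumar et al. (2021a) model localness by a graph on the domain, and PPS propose studying dictatorship in that setting. We call $E\subseteq\mathbb D\times\mathbb D$ a *network* if it contains every ordered pair of adjacent preferences. It need not be symmetric. An scf is *$E$-strategy-proof* if no voter with preference $R$ ever gains by reporting an $R'$ with $(R,R')\in E$.

Define a directed graph $\Delta(E)$ whose vertices are the pairs $(R,Q)\in\mathbb D^2$ with different tops. For every $(R,R')\in E$ and $Q\in\mathbb D$ with $r_1(R')\,R\,r_1(Q)$, draw the arcs

$$(R,Q)\to(R',Q)\qquad\text{and}\qquad(Q,R')\to(Q,R).$$

These arcs record how decisiveness spreads, in the spirit of Kalai and Muller (1977).

**Theorem 3.** *Let $\mathbb D$ be CDN, let $E$ be a network, and let $n\ge2$.*

1. *Every unanimous and $E$-strategy-proof scf is dictatorial if and only if $\Delta(E)$ is strongly connected.*
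2. *Suppose $w(\mathbb D)\ge2$ and $\theta$ is a $w(\mathbb D)$-fold winding. If $E$ contains a pair $(R,R')$ with $\theta(R')=\theta(R)+\ell$, then every unanimous and $E$-strategy-proof scf is dictatorial.*

Theorem 3 of PPS states that unanimity and full strategy-proofness imply dictatorship on minimally rich CDN domains. By Theorems 2 and 3, it suffices to add at most one ordered pair to the adjacent misreports.

The same graph gives a way to compute the winding number without searching for circuits.

**Remark 3.** Let $\mathbb D$ be CDN. Join two pairs with different tops when they differ by one swap in one coordinate. The resulting graph has exactly $w(\mathbb D)$ components. In particular, $w(\mathbb D)$ can be computed in time polynomial in $|\mathbb D|$ and $m$.

## 5 Discussion

### 5.1 Existing Dictatorship and Local-global Equivalence Results

Kumar et al. (2021b) and Hong and Kim (2023) use paths without restoration to show that unanimous and locally strategy-proof scfs are tops-only and strategy-proof. By Corollary 1, a CDN domain that meets their conditions, or the L-tops-only condition of PPS, has winding number one. The winding number can be much easier to check. In each of Examples 4, 5 and 6 of PPS, some top occurs in only one closure, so Remark 1 and Theorem 2 give dictatorship at once.

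Farace (2026) represents all strategy-proof rules, including random ones, on domains that contain a shortest swap path between any two of their members. On such a domain each top has a single closure, so winding numbers above one do not arise. His proof, like our Lemma 2, uses the fact that swaps by different voters commute.

Hong and Kim (2023) also treat Bayesian incentives, and Theorem 2 extends to that setting. Suppose each voter has a belief on $\mathbb D^{n-1}$ that does not depend on her own preference and gives different probabilities to different events. Suppose also that the lottery she obtains by truth-telling stochastically dominates the lottery from any adjacent report.

If two adjacent reports differ by a swap of $a$ and $b$, their common upper contour sets must then receive equal probabilities. So does each $c\notin\{a,b\}$. Hence the two reports select $c$ against exactly the same profiles of the other voters. This argument, which goes back to Majumdar and Sen (2004) and Mishra (2016), gives the swap property. On a CDN domain, Theorem 2 therefore also describes all unanimous scfs that meet this Bayesian requirement.

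### 5.2 Topological Approaches

Divisibility obstructions to anonymous aggregation go back to Eckmann (1954). Krokhin and Opršal (2019) assign a degree to each coordinate of a multivariate homomorphism between odd cycles, and bound the number of nonzero degrees. Our weights play the role of those degrees. In our setting, the swap property and unanimity give more: the weights are nonnegative, a voter of weight zero has no influence at any profile, and the whole rule has an explicit formula. Baryshnikov and Root (2023) give a different topological proof of dictatorship, for the unrestricted domain.

## 6 Conclusion

We have determined the unanimous and locally strategy-proof scfs on every connected with distinct neighbours domain. They are dictatorships when the winding number is one, and cyclic median rules otherwise. Among domains with at least two tops, the CDN property is exactly the condition that confines influence to a bounded number of voters, and the winding number is the best bound.

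Our results concern deterministic scfs and a domain common to all voters. We leave open the corresponding questions for random scfs, for voter-specific domains, and for notions of localness that omit some adjacent misreports.

## Appendix

### 1. The Proof of Theorem 1

*Case 1: $\mathbb D$ is not connected.* Fix a component $C$. Let $f(P)=r_1(P_1)$ if an even number of reports lie in $C$, and $f(P)=r_1(P_2)$ otherwise. This scf is unanimous. An adjacent misreport cannot change the parity, so it is locally strategy-proof. When voters 1 and 2 have different tops, any other voter can change the outcome by moving into or out of $C$.

*Case 2: $\mathbb D$ is connected.* Every closure has a neighbour, because there are at least two tops. Since $\mathbb D$ is not CDN, some closure $C$, with top $a$, has only neighbours with one top $b$. Let $f(P)=b$ if $P_1\in C$ and $b\,P_j\,a$ for all $j\ge2$. Otherwise let $f(P)=r_1(P_1)$. This scf is unanimous.

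If voter 1 does not obtain her top, she is in $C$ and obtains $b$. Each adjacent report lies in $C$ or has top $b$, and so again yields $b$. Any other voter can only affect the choice between $a$ and $b$, and for this choice the truth is optimal. Hence $f$ is locally strategy-proof. Finally, let $P_1\in C$ and let all other voters have top $b$. Any $j\ge2$ changes the outcome by reporting top $a$. $\blacksquare$

### 2. The Proof of Theorem 2

#### 2.1 Foundational Lemmas

We begin with cyclic median rules. For a counter $h$, put $\delta_i(q)=h(q+e_i)-h(q)$. Since $q\le q+e_i\le q+\mathbf 1$, we have $\delta_i(q)\in\{0,1\}$.

**Lemma 1.** *Let $h$ be a counter of order $k$ and let $M=M_h$.*

(a) *$M$ is nondecreasing, $M(x+\mathbf 1)=M(x)+1$, and $M(x+k\ell e_i)=M(x)+\ell p_i$.*

(b) *$M(z\mathbf 1+\ell q)=z+\ell h(q)$ and $M(z\mathbf 1+\ell q+e_i)=z+\ell h(q)+\delta_i(q)$.*

(c) *If $M(x+e_i)\ne M(x)$, then $M(x+e_i)=M(x)+1$ and $M(x)\equiv x_i\pmod\ell$.*

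(d) *Let $t_j\in\{0,\dots,\ell-1\}$ be the remainder of $x_j-M(x)$ modulo $\ell$, and let $S=\{j:t_j=0\}$. Then $S\ne\emptyset$. Moreover, $M(x+c\mathbf 1_S)=M(x)+c$ for every integer $c$ such that $0\le t_j-c\le\ell$ for all $j\notin S$.*

*Proof.* Write $\phi(x,z)=\lfloor(x-z\mathbf 1)/\ell\rfloor$. Then $M(x)\ge z$ if and only if $h(\phi(x,z))\ge0$.

(a) The first two claims follow from the definition. The third follows from

$$h(\phi(x+k\ell e_i,z))=h(\phi(x,z))+p_i=h(\phi(x,z-\ell p_i)).$$

The first two claims also give $M(x+e_i)-M(x)\in\{0,1\}$.

(b) By (a), we may take $z=0$. We have $h(\phi(\ell q,z'))=h(q)+\lfloor -z'/\ell\rfloor$, which is nonnegative exactly when $z'\le\ell h(q)$. This proves the first formula. The second follows from $h(\phi(\ell q+e_i,\ell h(q)+1))=\delta_i(q)-1$.

(c) Put $z=M(x)+1=M(x+e_i)$. The vectors $\phi(x,z)$ and $\phi(x+e_i,z)$ must differ, so $\ell$ divides $x_i+1-z$.

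(d) Put $z=M(x)$ and $y=\phi(x,z)$. Then $\phi(x,z+1)=y-\mathbf 1_S$. Hence $h(y)\ge0>h(y-\mathbf 1_S)$, and $S\neq\emptyset$. The condition on $c$ gives

$$\phi(x+c\mathbf 1_S,z+c)\ge y,\qquad \phi(x+c\mathbf 1_S,z+c+1)\le y-\mathbf 1_S.$$

The claim follows because $h$ is nondecreasing. $\blacksquare$

In Lemmas 2–7, $\mathbb D$ is CDN and $f$ is a unanimous scf with the swap property.

Let $T$ be the universal cover of the complete graph on $A$. It is a tree whose vertices $v$ carry labels $\lambda(v)\in A$. The neighbours of $v$ carry the labels in $A\setminus\{\lambda(v)\}$, each exactly once. A *line* is a doubly infinite path $(v_z)_{z\in\mathbb Z}$ in $T$. Any three consecutive labels on a line are distinct. We use the following standard facts (see Hatcher (2002, Sections 1.3 and 1.A) and Serre (1980, Chapter I)).

- **(T1)** The label-preserving automorphisms of $T$ form a free group $\Pi$. For any two vertices with the same label, exactly one element of $\Pi$ maps the first to the second.
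- **(T2)** In a free group, the centralizer of an element other than the identity is cyclic.
- **(T3)** If an automorphism of a tree shifts a line by a nonzero amount, it maps no other line onto itself. Hence every automorphism that commutes with it preserves that line.

An element of $\Pi$ cannot reflect a line, since three consecutive labels are distinct. So if it preserves a line, it shifts the line by a period of its label sequence, or by zero.

Let $\pi:X\to\mathbb D$ be the universal cover of the graph $\mathbb D$, and let $\Lambda$ be its group of deck transformations. Thus $X$ is a tree, walks in $\mathbb D$ lift uniquely once one vertex is lifted, and $\Lambda$ acts transitively on each fibre of $\pi$. Vertices of $X$ inherit tops from $\mathbb D$, and edges inherit swaps. We write $\eta$ for vertices of $X$ and $\xi$ for points of $X^n$. A *step* in $X^n$ moves one voter along one edge.

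A *lift* of $f$ is a map $F:X^n\to T$ with $\lambda(F(\xi))=f(\pi\xi_1,\dots,\pi\xi_n)$ that moves by at most one edge at each step.

**Lemma 2.** *A lift exists, and any two lifts differ by a unique element of $\Pi$. For a lift $F$ there are homomorphisms $\rho_i:\Lambda\to\Pi$ such that*

$$F(\gamma\xi_i,\xi_{-i})=\rho_i(\gamma)F(\xi).$$

*For $i\ne j$, every element of $\rho_i(\Lambda)$ commutes with every element of $\rho_j(\Lambda)$.*

*Proof.* Along a walk in $X^n$, the outcomes form a walk, with pauses, in the complete graph on $A$. This walk lifts uniquely to $T$ from any initial vertex with the right label. We show that closed walks give closed lifts.

Consider a square formed by one edge for voter $i$ and one edge for voter $j$. By the swap property, the outcomes around it use at most two edges of the complete graph. Two edges contain no cycle, so the lift is closed. Interchanging consecutive steps of different voters therefore does not change the endpoint of a lifted walk. Nor does deleting a step together with its immediate reversal. Since $X$ is a tree, these two operations reduce every closed walk in $X^n$ to a point.

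So $F$ can be defined by choosing its value at one point and lifting walks from there. That value determines it, and (T1) gives the uniqueness statement.

For $\gamma\in\Lambda$, the map $\xi\mapsto F(\gamma\xi_i,\xi_{-i})$ is also a lift. This defines $\rho_i(\gamma)$. The remaining claims follow by applying two deck transformations, in the same coordinate or in different coordinates, and using uniqueness. $\blacksquare$

Fix a lift $F$. No two edges of $T$ with the same pair of labels share a vertex. The swap property therefore gives:

$(*)$ *If several voters each swap the same pair of alternatives, then $F$ moves by at most one edge in total.*

Put $\tau(\eta)=F(\eta,\dots,\eta)$ and $\rho(\gamma)=\rho_1(\gamma)\cdots\rho_n(\gamma)$. Then $\tau(\gamma\eta)=\rho(\gamma)\tau(\eta)$. By unanimity, the label of $\tau(\eta)$ is the top of $\eta$. By $(*)$, $\tau$ is constant along an edge that keeps the top, and moves by one edge along an edge that changes it.

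A *track* is a doubly infinite walk in $X$ along which the top changes infinitely often in both directions, and any three successive tops are distinct once immediate repetitions are deleted. The map $\tau$ sends a track monotonically onto a line.

A track is *periodic* if its projection to $\mathbb D$ is periodic. In that case some $\gamma\in\Lambda$ advances the track by one period, and $\rho(\gamma)$ shifts its line by a nonzero amount.

**Lemma 3.** *Every vertex of $X$ lies on a track. On this track it lies between two vertices each of which belongs to a periodic track.*

*Proof.* The closure of the given preference has exits to two different tops. Use one for each direction. After entering a closure from top $a$, walk inside it to an exit whose top is not $a$. The CDN property allows this to continue forever. The lift of the resulting walk is a track.

Since $\mathbb D$ is finite, some directed top-changing edge of $\mathbb D$ is used twice in the forward half. Repeat the closed walk that runs from the start of the first use to the start of the second. Any two successive changes of top in the repeated walk are also successive in the original one. The repeated walk thus lifts to a periodic track through a vertex of the forward half. The same argument applies to the backward half. $\blacksquare$

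Given a line $(v_z)$ and a vertex $v\in T$, let $\operatorname{pr}(v)$ be the index of the vertex of the line nearest to $v$.

**Lemma 4.** *Let $(v_z)$ be a line and let $\emptyset\ne S\subseteq N$. Let $\xi^0,\dots,\xi^J\in X^n$ and $z_0,\dots,z_J\in\mathbb Z$ be such that every member of $S$ has top $\lambda(v_{z_j})$ at $\xi^j$. Suppose that voters outside $S$ do not move, and that each transition is of one of two kinds:*

(i) *one member of $S$ moves along an edge, and $z_{j+1}=z_j$;*

(ii) *every member of $S$ moves along an edge, and $z_{j+1}=z_j+1$.*

*If $F(\xi^0)=v_{z_0}$, then either $F(\xi^j)=v_{z_j}$ for all $j$, or $\operatorname{pr}F(\xi^J)<z_J$.*

*Proof.* In a transition of kind (i), the swap does not involve the top $\lambda(v_{z_j})$. By the swap property, $F$ neither enters nor leaves $v_{z_j}$. In a transition of kind (ii), $F$ moves by at most one edge, by $(*)$.

Let $j$ be the first index with $F(\xi^j)\ne v_{z_j}$, if there is one. The preceding transition is of kind (ii). So $F(\xi^j)$ is $v_{z_j-1}$ or one of its neighbours other than $v_{z_j}$. Hence $\operatorname{pr}F(\xi^j)<z_j$.

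This inequality persists. In a transition of kind (ii), its right side rises by one and its left side by at most one. In a transition of kind (i), the left side could reach the current index $z$ only if $F$ entered $v_z$. $\blacksquare$

In particular, if $F(\xi^j)=v_{z_j}$ at both ends of such a sequence, then it holds throughout.

#### 2.2 Domains Without a Winding

**Lemma 5.** *If $\rho_j$ is trivial for all $j\neq i$, then voter $i$ is a dictator.*

*Proof.* Take $i=1$. Then $F$ depends on the other voters only through their preferences, and we write $F(\eta,P_{-1})$. We show that, for all $\eta$ and $P_{-1}$,

$$F(\eta,P_{-1})=\tau(\eta).\tag{3}$$

Apply Lemma 4 with $S=\{1\}$ to the line of a track. It shows that, for fixed $P_{-1}$, if (3) holds at two vertices of the track, then it holds between them.

Fix a periodic track, and call $P_{-1}$ *good* if (3) holds all along it. Let $Q$ be a preference that occurs on the track. For $P_{-1}=(Q,\dots,Q)$, equation (3) holds at every lift of $Q$, by the definition of $\tau$. Such lifts occur arbitrarily far along the track in both directions, so $(Q,\dots,Q)$ is good.

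Now let $P_{-1}$ be good, and let $P_{-1}'$ arise from it when one voter swaps $a$ and $b$. By the swap property, (3) holds for $P_{-1}'$ at every vertex of the track whose top is neither $a$ nor $b$. These vertices also occur arbitrarily far in both directions, because three successive tops are distinct. So $P_{-1}'$ is good. As $\mathbb D$ is connected, every $P_{-1}$ is good.

Thus (3) holds on every periodic track, for every $P_{-1}$. By Lemma 3 it holds at every vertex of $X$. Taking labels gives $f(P)=r_1(P_1)$. $\blacksquare$

**Lemma 6.** *If at least two of the $\rho_i$ are nontrivial, then $\mathbb D$ has a winding.*

*Proof.* Suppose $g_1\in\rho_1(\Lambda)$ and $g_2\in\rho_2(\Lambda)$ differ from the identity. They commute, and their centralizers are abelian by (T2). The two centralizers are therefore one and the same group $Z$. For each $i$, the group $\rho_i(\Lambda)$ centralizes $g_1$ or $g_2$, and so lies in $Z$. Hence all the elements $\rho(\gamma)$ commute with each other.

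Let $L=(v_z)$ be the line of some periodic track. Some $\rho(\gamma)$ shifts $L$ by a nonzero amount, so by (T3) every $\rho(\gamma)$ preserves $L$. By (T3) again, $L$ is the line of every periodic track. Lemma 3 now shows that each $\tau(\eta)$ lies on a path of $T$ with both ends in $L$. Hence $\tau(X)\subseteq L$.

The sequence $u(z)=\lambda(v_z)$ is periodic, so it is a circuit. Let $\ell$ be its least period. Each $\rho(\gamma)$ shifts $L$ by a multiple of $\ell$. The index of $\tau(\eta)$ modulo $\ell$ therefore depends only on $\pi\eta$. It defines a $1$-fold winding around $u$. $\blacksquare$

#### 2.3 Domains With a Winding

**Lemma 7.** *Suppose $\theta$ is a $k$-fold winding around $u$, with $k=w(\mathbb D)$. Then $f=f_h$ for some counter $h$ of order $k$.*

*Proof.* Since $X$ is a tree, there is a *height* function $H:X\to\mathbb Z$ that represents $\theta\circ\pi$ and changes by at most one along each edge. Along any track, $H$ is monotone and takes every integer value. We write $H(\xi)=(H(\xi_1),\dots,H(\xi_n))$.

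Choose the line $(v_z)$ with labels $u(z)$ for which $\tau(\eta)=v_{H(\eta)}$ at one vertex $\eta$. This identity then holds at every vertex, by following edges. Let $\sigma\in\Pi$ be the element with $\sigma v_z=v_{z+\ell}$ for all $z$.

For $\gamma\in\Lambda$, the difference $H(\gamma\eta)-H(\eta)$ is independent of $\eta$ and is a multiple of $k\ell$. These differences form a subgroup of $\mathbb Z$. The subgroup is nonzero, because $\mathbb D$ is finite and $H$ is unbounded. Write it as $k'\ell\mathbb Z$, with $k'$ a positive multiple of $k$. Then $H$ modulo $k'\ell$ defines a $k'$-fold winding, so $k'=k$ by maximality. We may therefore fix $\gamma\in\Lambda$ that raises all heights by $k\ell$. By (T1), $\rho(\gamma)=\sigma^k$.

**Claim 1.** *There is a function $h:\mathbb Z^n\to\mathbb Z$ such that $F(\xi)=v_{z+\ell h(q)}$ whenever $H(\xi)=z\mathbf 1+\ell q$.*

Fix $q$. Let $Y_q$ be the set of all $\xi$ with $H(\xi)=z\mathbf 1+\ell q$ for some $z$, and call $z$ the *level* of $\xi$. At such a point all voters have top $u(z)$. By unanimity and (T1), $F(\xi)=g(\xi)v_z$ for a unique $g(\xi)\in\Pi$.

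Consider two kinds of move within $Y_q$. In the first, one voter moves along an edge at constant height. The label of $F$ is unchanged, and so $F$ is unchanged. In the second, all voters move up one edge, or all move down one edge. By $(*)$ and unanimity, $F$ moves to its neighbour with label $u(z\pm1)$, which is $g(\xi)v_{z\pm1}$. Both kinds of move thus preserve $g$.

These moves connect $Y_q$. First, the voters can reach any level by moving together along tracks. Next, let voter $i$ follow any walk to another vertex of the same height. Each other voter keeps pace by moving back and forth along a fixed track through her own starting vertex. At the end she is at her original height on this track, and can return to her starting vertex at constant height. So the coordinates can be adjusted one at a time.

Hence $g$ takes a constant value $g_q$ on $Y_q$. Applying $\gamma$ to all coordinates preserves $Y_q$ and raises the level by $k\ell$. This gives $g_q\sigma^kv_z=\sigma^kg_qv_z$, so $g_q$ commutes with $\sigma^k$ by (T1). By (T3), $g_q$ preserves the line $(v_z)$. Thus $g_q=\sigma^{h(q)}$ for some integer $h(q)$, which proves the claim.

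**Claim 2.** *The function $h$ is a counter of order $k$.*

The identity $\tau(\eta)=v_{H(\eta)}$ gives $h(0)=0$. The identity $z\mathbf 1+\ell(q+\mathbf 1)=(z+\ell)\mathbf 1+\ell q$ gives $h(q+\mathbf 1)=h(q)+1$. Applying $\gamma$ to coordinate $i$ alone gives $g_{q+ke_i}=\rho_i(\gamma)g_q$. So $h(q+ke_i)-h(q)$ does not depend on $q$.

It remains to prove monotonicity. Start at heights $\ell(q+e_i)$, and raise the voters in $S=N\setminus\{i\}$ together by $\ell$ along tracks. The final heights are $\ell(q+\mathbf 1)$. Lemma 4 applies with $z_0=\ell h(q+e_i)$ and $z_J=z_0+\ell$. Both of its alternatives give

$$\ell h(q+\mathbf 1)\le\ell h(q+e_i)+\ell.$$

Thus $h(q)\le h(q+e_i)$.

**Claim 3.** *$F(\xi)=v_{M_h(H(\xi))}$ for every $\xi\in X^n$.*

Put $x=H(\xi)$. We use induction on the number of distinct residues of $x_1,\dots,x_n$ modulo $\ell$. If there is only one, apply Claim 1 and Lemma 1(b).

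Otherwise put $z=M_h(x)$, and take $S$ and $t_j$ from Lemma 1(d). The set $S$ is nonempty and is not all of $N$. Let

$$\alpha=\ell-\max_{j\notin S}t_j,\qquad\beta=\min_{j\notin S}t_j.$$

Both numbers are positive. By Lemma 1(d), $M_h(x+c\mathbf 1_S)=z+c$ for $-\alpha\le c\le\beta$.

Move the members of $S$ along tracks through their vertices in $\xi$. This gives a sequence as in Lemma 4 that starts at heights $x-\alpha\mathbf 1_S$, passes through $\xi$, and ends at heights $x+\beta\mathbf 1_S$. Its index at heights $x+c\mathbf 1_S$ is $z+c$.

At each end, the common residue of $S$ equals the residue of a voter outside $S$. There is therefore one residue fewer. By induction, $F$ equals $v_{z-\alpha}$ at the start and $v_{z+\beta}$ at the end. Lemma 4 now gives $F(\xi)=v_z$, which proves the claim.

Taking labels in Claim 3 gives $f=f_h$. $\blacksquare$

*Proof of Theorem 2.* Dictatorships are unanimous and locally strategy-proof. So is each $f_h$, as we now check. It is well defined by Lemma 1(a). By Lemma 1(d) it always selects some voter's top, so it is unanimous. Adjacent reports have positions with representatives that differ by at most one. By Lemma 1(c), if two such reports give different outcomes, each gives its own top. So $f_h$ is locally strategy-proof. In particular, all these scfs have the swap property.

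Since $\theta$ is onto, there is a profile with positions $\ell q+e_i$ for every $q$ and $i$. By Lemma 1(b),

$$f_h\text{ selects }u(\delta_i(q))\text{ at positions }\ell q+e_i.\tag{4}$$

As $u(0)\ne u(1)$, the scf $f_h$ determines all increments of $h$. Together with $h(0)=0$, they determine $h$. Thus $h\mapsto f_h$ is injective.

Conversely, let $f$ be unanimous and have the swap property. If $\mathbb D$ has no winding, Lemmas 5 and 6 show that $f$ is dictatorial. Otherwise Lemma 7 gives $f=f_h$ for a counter of order $k$. When $k=1$, the only counters are $h(q)=q_i$, and these give dictatorships. $\blacksquare$

### 3. The Proof of Corollary 1, Theorem 3 and Remark 3

We first note that voter $i$ is influential in $f_h$ exactly when $p_i>0$. If $p_i=0$, then $h$ is both periodic and nondecreasing in $q_i$, so it does not depend on $q_i$. If $p_i>0$, then $\delta_i(q)=1$ for some $q$, and the positions $\ell q$ and $\ell q+e_i$ give different outcomes.

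Also, if $p_i=k$, then all other weights vanish. In that case $h(q)=h(q_i\mathbf 1)=q_i$, and voter $i$ is a dictator.

*Proof of Corollary 1.* For $k=1$ all statements are immediate from Theorem 2. Let $k\ge2$.

1. This follows from Lemma 1(d) and the fact that $\theta$ is constant on closures.
2. At most $\min\{n,k\}$ weights are positive, and the counters (2) attain this bound.
3. If $f_h$ is anonymous, then $h$ is symmetric, because $h\mapsto f_h$ is injective. The weights are then equal, so $n$ divides $k$. Conversely, use (2) with $p_i=k/n$.
4. By part 2, some member of $\mathcal F$ is not dictatorial. It remains to show that a tops-only $f_h$ is dictatorial. By (4), each $\delta_i$ is then constant. So each $p_i$ is $0$ or $k$, and one of them is $k$.
5. For $n=2$ we have $h(q_1,q_2)=q_2+h(q_1-q_2,0)$. So $h$ is determined by the sequence $h(d+1,0)-h(d,0)$, $d\in\mathbb Z$. The conditions on a counter say exactly that this sequence takes values in $\{0,1\}$ and is $k$-periodic. There are $2^k$ such sequences. $\blacksquare$

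*Proof of Theorem 3.* For a set $W$ of vertices of $\Delta(E)$, let $f^W$ be the two-voter scf that selects voter 2's top on $W$ and voter 1's top at all other profiles. It is unanimous. It is dictatorial exactly when $W$ is empty or contains every vertex.

Voter 1 gains at $(R,Q)$ by reporting $R'$ exactly when $r_1(R')\,R\,r_1(Q)$, $(R,Q)\in W$ and $(R',Q)\notin W$. Voter 2 gains at $(Q,R)$ by reporting $R'$ exactly when $r_1(R')\,R\,r_1(Q)$, $(Q,R')\in W$ and $(Q,R)\notin W$. Hence

$$f^W\text{ is }E\text{-strategy-proof}\iff\text{no arc leaves }W.\tag{5}$$

If $\Delta(E)$ is not strongly connected, some nonempty proper set $W$ has no leaving arc. Apply $f^W$ to voters 1 and 2 and ignore the others. This gives a unanimous, $E$-strategy-proof and non-dictatorial scf.

Conversely, let $f$ be such an scf. It is locally strategy-proof, so by Theorem 2 it equals $f_h$ for a counter of order $k=w(\mathbb D)\ge2$. After relabelling the voters, $0<p_1<k$. Put $g(R,Q)=f(R,Q,\dots,Q)$. This scf is $E$-strategy-proof by the usual cloning argument: when the copies of $Q$ switch to a feasible misreport one at a time, no switch improves the outcome under $Q$.

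The scf $g$ is the cyclic median rule of the counter $h(q_1,q_2,\dots,q_2)$, whose weights $p_1$ and $k-p_1$ are both positive. So $g$ selects tops and is not dictatorial. Thus $g=f^W$ for a nonempty proper set $W$. By (5), $\Delta(E)$ is not strongly connected. This proves part 1.

For part 2, let $f=f_h$ be unanimous and $E$-strategy-proof. Given $i$ and $q$, choose $z$ so that $z+\ell q_i+1$ represents $\theta(R)$. Take a profile with positions $z\mathbf 1+\ell q+e_i$ in which voter $i$ has preference $R$. Her top is $u(z+1)$. By Lemma 1(b), the truth yields $u(z+\delta_i(q))$, while the report $R'$ yields $u(z+\delta_i(q+e_i))$.

Therefore $\delta_i(q+e_i)\le\delta_i(q)$ for all $q$. Since $\delta_i$ is $k$-periodic in $q_i$, it is constant in $q_i$. So every weight is $0$ or $k$, and $f$ is dictatorial. $\blacksquare$

*Proof of Remark 3.* Let $E$ consist of the adjacent pairs only. Suppose $R\sim R'$ and $r_1(Q)\notin\{r_1(R),r_1(R')\}$. Then $r_1(R')$ is ranked first or second in $R$, and so is ranked above $r_1(Q)$. Hence $\Delta(E)$ is the graph of the remark, with each edge taken in both directions. If this graph has $c$ components, then (5) and part 1 of Corollary 1 give exactly $2^c$ unanimous and locally strategy-proof two-voter scfs. Part 5 of Corollary 1 gives $c=w(\mathbb D)$. $\blacksquare$

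### 4. The Proof of Proposition 1

We record the current lap in the relative order of two sets of alternatives. While the top passes through one set, the other set keeps the record.

Let $m=2s+6$ and $A=\mathbb Z/m\mathbb Z$. Put $o_1=0$, $o_2=s+3$ and $I_j=\{o_j,\dots,o_j+s-1\}$ for $j=1,2$. For each $I_j$, fix $k$ distinct orderings, indexed by $\mathbb Z/k\mathbb Z$, each of which is an even permutation of the natural order.

Say that $I_j$ is *locked* at $z\in\mathbb Z$ if it contains none of $z-1,z,z+1$ modulo $m$. In that case $\lfloor(z-o_j)/m\rfloor$ does not change when $z$ is replaced by $z\pm1$. Let $B_z$ be the set of preferences that

- rank $z$ first and $z-1$ or $z+1$ second, and
- order each locked $I_j$ by the ordering with index $\lfloor(z-o_j)/m\rfloor\bmod k$.

The set $B_z$ is nonempty and depends only on $z$ modulo $km$. Let $\mathbb D$ be the union of these sets. It is minimally rich.

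Each $B_z$ is connected. Two members with the same second alternative are joined by a shortest sequence of swaps. Such a sequence reverses no pair on which they agree, and so stays in $B_z$. The two choices of second alternative are linked by a swap from $(z,z-1,z+1,\dots)$ to $(z,z+1,z-1,\dots)$.

There is also an edge from $(z,z+1,\dots)\in B_z$ to $(z+1,z,\dots)\in B_{z+1}$. Indeed, the locked sets contain neither $z$ nor $z+1$, and a set locked at both receives the same ordering at both.

Now suppose $R\in B_z$ and $R'\in B_{z'}$ are equal or adjacent. The top of $R'$ is first or second in $R$. So $z'=z+\varepsilon+cm$ for some $\varepsilon\in\{-1,0,1\}$ and $c\in\mathbb Z$. Four consecutive residues cannot meet both $I_1$ and $I_2$, so one of these sets is locked at both $z$ and $z'$. The restrictions of $R$ and $R'$ to it are both even and differ by at most one transposition. They are therefore equal. Their indices differ by $c$ modulo $k$, so $k$ divides $c$.

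It follows that the sets $B_z$, $z\in\mathbb Z/km\mathbb Z$, are disjoint and are exactly the closures of $\mathbb D$. The domain is CDN, and setting $\theta=z$ on $B_z$ gives a $k$-fold winding around $u(z)=z\bmod m$. By minimal richness, every circuit around which $\mathbb D$ winds has period at least $m$. There are $km$ closures, so (1) gives $w(\mathbb D)=k$. $\blacksquare$
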